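# Dueling Bandits with Tournament Solutions: The Price of Safe Selection and of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract**

The UCB-TS algorithm of Ramamohan, Rajkumar and Agarwal achieves $O(\ln T)$ regret for a general tournament solution, given any selection procedure that meets two safety conditions. We determine how far this approach can be improved. On each preference matrix, we compare the coefficient of $\ln T$ in the expected regret of the best safe procedure with that of the best consistent algorithm. The largest ratio over $K$-arm matrices without ties is $\Theta(1)$ for the top cycle, $\Theta(\ln K)$ for the uncovered set, $\Theta(K)$ for the Copeland set, and $\Theta(K^2)$ for the Banks set. The Banks lower bound holds on a totally ordered matrix whose margins differ by polynomial factors. Algorithms that justify a Banks winner by statements about $k$ pairs at a time still lose a factor $\Theta(K^2/k)$. We also show that every deterministic algorithm has Banks regret $\Omega(K^{3/2})$ on some noiseless matrix. It follows that the deterministic query complexity of finding a Banks winner is $\Theta(K^{3/2})$.

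## 1 Introduction

In the stochastic dueling bandit problem [2], a learner repeatedly compares two of $K$ arms and sees a noisy indication of which is preferred. When one arm beats all the others, logarithmic regret can be achieved with upper confidence bounds (UCBs) [3], and the optimal coefficient of $\ln T$ is known [4]. Both results have counterparts for the Copeland set [5, 6]. Ramamohan, Rajkumar and Agarwal [1] extended the UCB approach to general tournament solutions. Their algorithm, UCB-TS, accepts any selection procedure that satisfies two safety conditions. They gave such procedures for the top cycle, uncovered set, Banks set and Copeland set, and asked whether the dependence on $K$ can be improved.

In this work, we find the limit of what any safe procedure can achieve on a given matrix. Safety forces an algorithm to establish the directions of enough *individual* pairs to prove that some arm wins. An unrestricted algorithm can instead pool weak evidence from many pairs, and be confident of a winner without being equally confident of any one proof. The ratio of the two costs is an integrality gap, and we determine its order for all four solutions (Figure 1). Our main example shows that the Banks set has, up to a constant, the largest gap that any tournament solution can have.

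We also examine a second feature of the algorithms in [1]: they use no randomization. For the Banks set, this alone forces regret $\Omega(K^{3/2})$ on some noiseless matrix.

| Target winner | Loss of safe procedures | Loss with claims about $k$ pairs | Source of the gap |
|---|---|---|---|
| Top cycle | between $1$ and $2$ | $1$ | none (arborescences) |
| Uncovered set | $\Theta(\ln K)$ | $\Theta(1+(\ln K)/k)$ | set cover |
| Copeland set | $\Theta(K)$ | $\Theta(1+K/k)$ | counting wins |
| Banks set | $\Theta(K^2)$ | $\Theta(K^2/k)$ | a majority of majorities |

Figure 1: The largest factor by which a restriction increases the optimal coefficient of $\ln T$, for $1\le k\le\binom K2$. Each entry is a ratio of two regrets on the same matrix, not a worst-case regret at a fixed margin.

The description of optimal regret by a covering program goes back to Lai and Robbins [7] and Graves and Lai [8]. The closest earlier work is that of Komiyama et al. [6], who derived this program for the Copeland set and showed that pooling helps there. The Copeland row of Figure 1 largely quantifies their observation. Lattimore and Szepesvári [9] showed that optimism can be far from optimal in linear bandits. Our certificates correspond to the supports of Contet et al. [10], who do not treat the Banks set or statistical evidence. Reversal sets are studied in [11], and fractional certificates of Boolean functions in [12].

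Finding an uncovered arm (a king) deterministically takes between $\Omega(K^{4/3})$ and $O(K^{3/2})$ queries by the results of [13, 14]; see [15] for recent work. Banks winners are kings, and the resulting $\Omega(K^{4/3})$ is the best earlier lower bound we know for finding one. Computing the entire Banks set takes $\Omega(K^2)$ queries [16].

## 2 Dueling Bandits, Safe Procedures, and Certificates

**Dueling Bandits.** Let $\mathcal P_K$ be the set of matrices $\mathbf P\in[0,1]^{K\times K}$ with $P_{ij}+P_{ji}=1$, and with $P_{ij}\ne\frac12$ for $i\ne j$. On trial $t$ the learner selects $(i_t,j_t)$ and observes an independent Bernoulli$(P_{i_tj_t})$ outcome.

Let $E$ be the set of the $\binom K2$ unordered pairs of arms, called *edges*. The tournament $\mathcal T_{\mathbf P}$ has $i\to j$ ("$i$ beats $j$") when $P_{ij}>\frac12$. For $e=\{i,j\}$ with $i<j$, put
$$P_e=P_{ij},\qquad \Delta_e=|P_e-\tfrac12|,\qquad d_e=\mathrm{kl}(P_e,\tfrac12),$$
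where $\mathrm{kl}$ is the Bernoulli relative entropy. We use the standard bounds $2\Delta_e^2\le d_e\le(4\ln2)\Delta_e^2<3\Delta_e^2$.

**Tournament Solutions.** A tournament solution $\mathsf S$ assigns a nonempty set of winners to each tournament. We write $\mathsf S(\mathbf P)=\mathsf S(\mathcal T_{\mathbf P})$. An arm $a$ belongs to

- the top cycle TC if it reaches every arm by a directed path;
- the uncovered set UC if it reaches every arm in at most two steps;
- the Copeland set CO if it beats the largest number of arms;
- the Banks set BA if it is the top of a maximal acyclic subtournament.

All four are *Condorcet-consistent*: an arm that beats all others is the only winner. Also $\mathrm{BA}\subseteq\mathrm{UC}$.

A *witness* for $a$ is an acyclic set $Y$ of arms beaten by $a$, such that every arm beating $a$ is beaten by a member of $Y$. An arm $a$ is in BA if and only if it has a witness. Indeed, every maximal acyclic extension of $Y\cup\{a\}$ has top $a$. Conversely, deleting $a$ from a maximal acyclic set with top $a$ leaves a witness.

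**Regret Measures.** We use the average regret of [1]:
$$\mathcal R_T=\sum_{t\le T}r(i_t,j_t),\qquad r(i,j)=\tfrac12\big(r(i)+r(j)\big).$$
Winners have $r(i)=0$. For a non-winner, $r(i)$ is the largest margin over $i$ of

- an arm of the top cycle, for TC;
- an uncovered arm that beats $i$ and all arms beaten by $i$, for UC;
- the top of a maximal acyclic subtournament containing $i$, for BA.

These three measures equal $\Delta_{ai}$ when $a$ beats all other arms. For CO, $r(i)$ is the shortfall of $i$ from the largest number of wins, divided by that number. Section 3 needs only that $r(i)\in[0,1]$ vanishes exactly on winners, and is continuous in $\mathbf P$ for a fixed tournament.

An algorithm is *consistent* if $\mathbb E\mathcal R_T=o(T^\epsilon)$ for all $\epsilon>0$ and all $\mathbf P\in\mathcal P_K$.

**Safe Procedures.** Fix $\alpha>\frac12$. After $t$ trials, UCB-TS sets $U_{ij}$ to the empirical estimate of $P_{ij}$ plus $\sqrt{\alpha\ln t/N_{ij}}$, where $N_{ij}$ counts the comparisons of the pair. Unsampled pairs have $U_{ij}=1$, and $U_{ii}=\frac12$. A selection procedure maps $\mathbf U$ to the next pair.

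**Definition 1 (Safe procedure [1]).** *A selection procedure is* safe *for $\mathsf S$ if the following hold whenever $\mathbf P\in\mathcal P_K$ and $\mathbf P\le\mathbf U$ entrywise.*

*(i) If it returns $(i,i)$, then $i\in\mathsf S(\mathbf P)$.*

*(ii) If it returns $(i,j)$ with $i\ne j$, then $i,j\in\mathsf S(\mathbf P)$ or $U_{ij}+U_{ji}\ge1+\Delta_{ij}$.*

We allow randomization, including a seed drawn once, provided every possible output meets these conditions.

**Certificates.** Let $\mathcal T^F$ denote $\mathcal T$ with the edges in $F$ reversed. The *cost* of an edge is $c_e=r(e)/d_e$. For a vector $w$, write $w(F)=\sum_{e\in F}w_e$.

**Definition 2 (Refutations, certificates, and covers).** *Let $a\in\mathsf S(\mathcal T)$. A* refutation *of $a$ is a set $F\subseteq E$ with $a\notin\mathsf S(\mathcal T^F)$. A* certificate *for $a$ is a set of edges that meets every refutation. A* $k$-cover *for $a$ is a vector $w\in[0,1]^E$ such that every refutation has a subset $F'$ with $|F'|\le k$ and $w(F')\ge1$. Define*
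$$L_k(\mathbf P)=\min\{c\cdot w:\ w\text{ is a $k$-cover for some }a\in\mathsf S(\mathbf P)\},\qquad L_\infty=L_{|E|}.$$

Thus $L_1$ is the cost of the cheapest certificate, and $L_\infty$ is its fractional relaxation. If all inclusion-minimal refutations have at most $s$ edges, then
$$\max\{L_\infty,\ L_1/k\}\ \le\ L_k\ \le\ \max\{1,\ s/k\}\,L_\infty. \tag{1}$$
For the left side, the edges of weight at least $1/k$ in a $k$-cover form a certificate. For the right side, multiply an $|E|$-cover by $\max\{1,s/k\}$ and truncate at $1$.

## 3 Optimal Regret of Certifying Algorithms for General Tournament Solutions

Our lower bounds apply to every algorithm that can justify its choices by local statements, whether or not it uses UCBs. A *claim of width $k$* is a statement whose truth depends only on the directions of at most $k$ specified edges.

**Definition 3 ($k$-certifying algorithm).** *On each trial $t$, a $k$-certifying algorithm selects a pair and either abstains or announces claims of width $k$ that together imply that $i_t$ is a winner. For every $\mathbf P\in\mathcal P_K$ and $\epsilon>0$, the expected number of trials $t\le T$ with an abstention or a false claim must be $o(T^\epsilon)$.*

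Every consistent algorithm becomes $|E|$-certifying by announcing "$i_t$ is a winner."

**Algorithm.** Algorithm 1 estimates the cheapest $k$-cover and gathers the evidence that it prescribes. To avoid paying for several optimal covers, it keeps its current choice as long as possible, an idea also used in [18]. Outcomes are reused across stages, and the algorithm abstains while sampling. We make no claim of computational efficiency.

---

**Algorithm 1** COVER-TS$(k,\gamma)$, with $\gamma>1$

For stages $\ell=1,2,\dots$:

1. Bring every edge to at least $\lceil\sqrt\ell\rceil$ samples. Form $\hat{\mathbf P}$ from the first $\lceil\sqrt\ell\rceil$ outcomes of each edge. If it has a tie, go to step 5.
2. Keep the previous $(a,w)$ if, under $\hat{\mathbf P}$, $w$ is a $k$-cover for the winner $a$ and costs at most $\gamma L_k(\hat{\mathbf P})$. Otherwise let $(a,w)$ attain $L_k(\hat{\mathbf P})$.
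3. Bring each edge to at least $n_e=\min\{\ell^2,\lceil\max\{\sqrt\ell,\ \gamma^2\ell w_e/\hat d_e\}\rceil\}$ samples. Let $q_e$ be the mean of its first $n_e$ outcomes.
4. Test whether every $q_e$ is on the same side of $\frac12$ as $\hat P_e$ and satisfies $n_e\mathrm{kl}(q_e,\frac12)\ge\gamma\ell w_e$. If so, play $(a,a)$ for $\lceil\exp\ell\rceil$ trials and end the stage. On these trials, for every $F$ with $|F|\le k$ and $w(F)\ge1$, claim that some edge of $F$ points as in $\mathcal T_{\hat{\mathbf P}}$.
5. Bring every edge to $\ell^2$ samples. Play a winner of the empirical tournament against itself for $\lceil\exp\ell\rceil$ trials, claiming each empirical direction. Break ties arbitrarily.

---

**Regret Analysis.** The next two results are proved in Appendices A and B. The case $k=|E|$ of the first is the usual characterization in the style of [6, 8].

**Theorem 4 (Optimal regret of $k$-certifying algorithms).** *For every tournament solution, every $k\ge1$ and every $\mathbf P\in\mathcal P_K$:*

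*(a) Every $k$-certifying algorithm has $\liminf_T\mathbb E\mathcal R_T/\ln T\ge L_k(\mathbf P)$.*

*(b) COVER-TS$(k,\gamma)$ is $k$-certifying and has $\limsup_T\mathbb E\mathcal R_T/\ln T\le\gamma^3L_k(\mathbf P)$.*

**Theorem 5 (Optimal regret of safe procedures).** *Let $\alpha>\frac12$.*

*(a) With any safe procedure, UCB-TS can be made $1$-certifying without changing the pairs it plays.*

*(b) If $\mathsf S$ is Condorcet-consistent, there is a randomized safe procedure for which $\limsup_T\mathbb E\mathcal R_T/\ln T\le4\alpha L_1(\mathbf P)$ on every $\mathbf P\in\mathcal P_K$.*

So the optimal coefficient over consistent algorithms is $L_\infty$. For our four solutions, the infimum over safe procedures and $\alpha>\frac12$ lies between $L_1$ and $2L_1$.

## 4 The Price of Safety for Top Cycle, Uncovered Set, Copeland Set, and Banks Set

It remains to compare $L_k$ with $L_\infty$. Define
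$$\Pi_k^{\mathsf S}(K)=\sup\{L_k(\mathbf P)/L_\infty(\mathbf P):\ \mathbf P\in\mathcal P_K,\ L_\infty(\mathbf P)>0\}.$$
Below, $K$ is sufficiently large, $1\le k\le\binom K2$, and all implied constants are absolute. By (1), every tournament solution has $\Pi_k^{\mathsf S}(K)\le\binom K2/k$.

### 4.1 Top Cycle

For the top cycle, pooling evidence gains nothing (see Appendix C for a proof).

**Theorem 6 (Price for the top cycle).** $\Pi_k^{\mathrm{TC}}(K)=1$.

### 4.2 Uncovered Set and Copeland Set

A certificate for an uncovered arm chooses intermediaries that together reach the remaining arms, which is a set cover problem. A certificate for a Copeland winner may have to list many losses of every rival. The following results are also proved in Appendix C.

**Theorem 7 (Price for the uncovered set).** *$\Pi_k^{\mathrm{UC}}(K)=\Theta(1+(\ln K)/k)$. The lower bound holds on a totally ordered matrix.*

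**Theorem 8 (Price for the Copeland set).** $\Pi_k^{\mathrm{CO}}(K)=\Theta(1+K/k)$.

### 4.3 Banks Set

Our example has only $O(n)$ arms, but the status of its best arm depends on an $n\times n$ array of edges. Certain other edges are very cheap to learn, and the rest are too expensive. If the cheap edges are held fixed, the best arm can be refuted exactly when a majority of the array's rows have a majority of their edges reversed. Every such refutation changes a quarter of the array, so constant total weight on the array suffices. Yet a certificate must also fix a quarter of the array.

Encodings of satisfiability in the Banks set are known [22]. Our additional ingredient is a four-arm switch that lets the *refutation* set a variable. This supplies the alternation of quantifiers needed to test $n^2$ edges with $O(n)$ arms (see Appendix D for a proof).

**Theorem 9 (Price for the Banks set).** *$\Pi_k^{\mathrm{BA}}(K)=\Theta(K^2/k)$. The lower bound holds on a totally ordered matrix with margins in $[K^{-6},\frac14]$.*

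Together with Theorems 4 and 5, this gives:

**Corollary 10 (Safe procedures lose a quadratic factor).** *There is a totally ordered $\mathbf P\in\mathcal P_K$ such that, for every safe procedure for BA and every $\alpha>\frac12$,*
$$\liminf_{T\to\infty}\frac{\mathbb E\mathcal R_T(\text{UCB-TS})}{\mathbb E\mathcal R_T(\text{COVER-TS}(|E|,2))}=\Omega(K^2).$$

The safe procedure may be tailored to $\mathbf P$, while COVER-TS knows nothing about it. Pooling over $O(K)$ edges at a time, as the optimal Copeland tests of [6] do, still loses a factor $\Omega(K)$ here.

Unequal margins are necessary in the examples for UC and BA (proof in Appendix D):

**Proposition 11 (Comparable margins).** *For UC and BA, $L_1\le(\max_e d_e/\min_e d_e)\,L_\infty$.*

## 5 Deterministic Algorithms for the Banks Set

With a fixed rule for their arbitrary choices, the algorithms of [1] are deterministic. The next result applies to all deterministic algorithms, safe or not. Call $\mathbf P$ *noiseless* if its off-diagonal entries are $0$ or $1$.

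**Theorem 12 (Price of determinism).** *For sufficiently large $K$ and every deterministic algorithm, there is a noiseless $\mathbf P\in\mathcal P_K$ on which the Banks regret satisfies*
$$\mathcal R_T\ge K^{3/2}/700\qquad\text{for all }T\ge K^{3/2}/160.$$
*Conversely, some deterministic algorithm has Banks regret $O(K^{3/2})$ for all $T$ on all noiseless matrices.*

**Corollary 13 (Finding one Banks winner).** *The deterministic edge-query complexity of finding a Banks winner in a tournament on $K$ arms is $\Theta(K^{3/2})$.*

The proofs are in Appendix E. The upper bound is the king-finding algorithm of [13], which in fact returns a Banks winner. As in [13, 14], our adversary favors arms about which little is known. It also follows a fixed random tournament on the other pairs. This obstructs the acyclic sets that a Banks winner needs and a king does not.

Determinism is essential: the random-pivot algorithm for kings [17] also returns a Banks winner, and uses $O(K)$ expected queries.

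## 6 Conclusion

We have identified the asymptotic regret of the best safe selection procedure, within a factor of two, with the cost of the cheapest certificate. This makes the framework of [1] nearly optimal for the top cycle, while its worst loss is logarithmic, linear and quadratic in $K$ for the uncovered, Copeland and Banks sets. On noiseless matrices, determinism alone forces Banks regret of order $K^{3/2}$.

The results of Sections 3 and 4 are asymptotic in $T$, and we have not determined the horizon at which pooling starts to help. It also remains open how the price depends on the ratio of the largest margin to the smallest, between the regimes of Theorem 9 and Proposition 11.

## References

[1] S. Ramamohan, A. Rajkumar, and S. Agarwal. Dueling bandits: Beyond Condorcet winners to general tournament solutions. In *NIPS*, 2016.

[2] Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *Journal of Computer and System Sciences*, 2012.

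[3] M. Zoghi, S. Whiteson, R. Munos, and M. de Rijke. Relative upper confidence bound for the K-armed dueling bandit problem. In *ICML*, 2014.

[4] J. Komiyama, J. Honda, H. Kashima, and H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. In *COLT*, 2015.

[5] M. Zoghi, Z. Karnin, S. Whiteson, and M. de Rijke. Copeland dueling bandits. In *NIPS*, 2015.

[6] J. Komiyama, J. Honda, and H. Nakagawa. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. In *ICML*, 2016.

[7] T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 1985.

[8] T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM Journal on Control and Optimization*, 1997.

[9] T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. In *AISTATS*, 2017.

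[10] C. Contet, U. Grandi, and J. Mengin. Explaining tournament solutions with minimal supports. In *AAAI*, 2026.

[11] M. Brill, U. Schmidt-Kraepelin, and W. Suksompong. Margin of victory for tournament solutions. *Artificial Intelligence*, 2022.

[12] J. Gilmer, M. Saks, and S. Srinivasan. Composition limits and separating examples for some Boolean function complexity measures. *Combinatorica*, 2016.

[13] J. Shen, L. Sheng, and J. Wu. Searching for sorted sequences of kings in tournaments. *SIAM Journal on Computing*, 2003.

[14] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson. Sorting and selection with imprecise comparisons. *ACM Transactions on Algorithms*, 2015.

[15] Z. Ismaili Alaoui, O. Lachish, and N. S. Mande. A king for almost everyone. arXiv:2611.03838, 2026.

[16] A. Maiti and P. Dey. Query complexity of tournament solutions. arXiv:1611.06189.

[17] N. S. Mande, M. Paraashar, S. Sanyal, and N. Saurabh. On the communication complexity of finding a king in a tournament. arXiv:2402.14751, 2024.

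[18] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. In *NeurIPS*, 2019.

[19] D. R. Fulkerson. Packing rooted directed cuts in a weighted directed graph. *Mathematical Programming*, 1974.

[20] J.-H. Lin and J. S. Vitter. ε-approximations with minimum packing constraint violation. In *STOC*, 1992.

[21] V. V. Vazirani. *Approximation Algorithms*. Springer, 2001.

[22] F. Brandt, F. Fischer, P. Harrenstein, and M. Mair. A computational analysis of the tournament equilibrium set. *Social Choice and Welfare*, 2010.

## A Proof of Theorem 4

We regard the outcomes on each edge as an i.i.d. sequence drawn in advance. Let $N_e$ be the number of plays of $e$ in the first $T$ trials.

PROOF OF (a). An *announcement* consists of the arm $i_t$ and its set of claims. Up to logical equivalence there are finitely many announcements, say $M$. For an announcement $\sigma$, let $A_\sigma$ be the event that it is made at least $T/(2M)$ times. By Markov's inequality, with probability tending to one, $A_\sigma$ occurs for some $\sigma$ that is true under $\mathbf P$.

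Fix a true announcement $\sigma$ with arm $a$, a refutation $F$ of $a$, and $\eta\in(0,1)$. Some claim of $\sigma$ fails in $\mathcal T_{\mathbf P}^F$. Let $F'$ consist of the edges of $F$ on which that claim depends. Then $|F'|\le k$, and the claim also fails in $\mathcal T_{\mathbf P}^{F'}$.

Obtain $\mathbf P'\in\mathcal P_K$ by moving the entries on $F'$ just across $\frac12$, so that $\mathrm{kl}(P_e,P'_e)\le(1+\eta/2)d_e$. Since $\sigma$ is false under $\mathbf P'$, Markov's inequality gives $\Pr_{\mathbf P'}(A_\sigma)\le T^{-1+o(1)}$.

Consider the event
$$B=\Big\{\sum_{e\in F'}d_eN_e<(1-\eta)\ln T\Big\}.$$
Let $\Lambda_e(n)$ be the log-likelihood ratio of $\mathbf P$ to $\mathbf P'$ on the first $n$ outcomes of $e$. By the strong law, almost surely under $\mathbf P$,
$$\max_{n\le(\ln T)/d_e}\big|\Lambda_e(n)-n\,\mathrm{kl}(P_e,P'_e)\big|=o(\ln T).$$
Also $(1-\eta)(1+\eta/2)<1-\eta/2$. So on $B$, outside an event of vanishing probability, $\sum_{e\in F'}\Lambda_e(N_e)\le(1-\eta/2)\ln T$. Changing measure gives
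$$\Pr_{\mathbf P}(A_\sigma\cap B)\le o(1)+T^{1-\eta/2}\Pr_{\mathbf P'}(A_\sigma)=o(1).$$

Take a union bound over the finitely many $\sigma$ and $F$. With probability tending to one, the vector
$$w_e=\min\Big\{1,\ \frac{d_eN_e}{(1-\eta)\ln T}\Big\}$$
is a $k$-cover for some winner. In that case $\mathcal R_T\ge(1-\eta)L_k\ln T$. Take expectations and let $\eta\to0$. □

PROOF OF (b). The claims of step 4 imply that $a$ wins. Indeed, if a tournament satisfies them, the set of edges on which it differs from $\mathcal T_{\hat{\mathbf P}}$ contains no $F$ with $|F|\le k$ and $w(F)\ge1$. That set is therefore not a refutation.

*False claims.* Suppose a claim of step 4 is false. Then there is a set $F$ on which every $q_e$ lies on the wrong side of $\frac12$, and $\sum_{e\in F}n_e\mathrm{kl}(q_e,\frac12)\ge\gamma\ell$. For fixed such $F$, $(n_e)$ and $(q_e)$, the probability of observing these means is at most
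$$\exp\Big(-\sum_{e\in F}n_e\mathrm{kl}(q_e,P_e)\Big)\le\exp(-\gamma\ell).$$
Since $n_e\le\ell^2$, the number of choices is polynomial in $\ell$. A false claim in step 5 has probability at most $|E|\exp(-2\ell^2\min_e\Delta_e^2)$.

Both probabilities remain summable after multiplication by $\lceil\exp\ell\rceil$. So the expected number of trials with false claims is finite, and so is the expected regret from playing arms against themselves. Trial $T$ lies in a stage $\ell\le1+\ln T$, so there are $O(\ln^2T)$ abstentions. The algorithm is therefore $k$-certifying.

*Sampling.* Choose $\theta>0$ so that every $q\in[0,1]$ within $\theta$ of $P_e$ lies on the correct side of $\frac12$ and has $\mathrm{kl}(q,\frac12)$ within a factor $\sqrt\gamma$ of $d_e$. Let $n_0$ be the last sample size at which some edge's mean errs by more than $\theta$. By Hoeffding's inequality, $n_0$ has exponential tails.

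Let $\ell_0$ be the maximum of $n_0^2$ and a sufficiently large constant depending on $\mathbf P$ and $\gamma$. In every stage $\ell>\ell_0$ the cap $\ell^2$ is inactive, $n_e=O(\ell)$, and the test in step 4 passes. The earlier stages use at most $|E|\ell_0^2$ samples in total. Hence the sampling regret divided by $\ln T$ is bounded, for $T\ge3$, by one integrable random variable.

Almost surely $\hat{\mathbf P}\to\mathbf P$. From some stage on, the estimated tournament is correct and all estimated costs are within a factor $\gamma^{1/4}$ of the true costs. A cover newly chosen after that stage is never replaced. So $(a,w)$ is eventually constant, and step 2 gives $c\cdot w\le\gamma L_k$ in the limit.

It follows that $\limsup N_e/\ln T\le\gamma^2w_e/d_e$ almost surely. Multiply by $r(e)$, sum over edges, and apply the reverse Fatou lemma. □

## B Proof of Theorem 5

Call a trial *good* if $\mathbf P\le\mathbf U$. We use two standard facts.

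First, the expected number of trials that are not good is finite. To see this, fix $\beta\in(1,2\alpha)$ and split the sample sizes up to $t$ into ranges $[\beta^h,\beta^{h+1})$. By Hoeffding's maximal inequality, a given UCB fails within one range with probability at most $t^{-2\alpha/\beta}$. The resulting bound $K^2(1+\log_\beta t)\,t^{-2\alpha/\beta}$ is summable.

Second, call a play of $e=\{i,j\}$ *loose* if $U_{ij}+U_{ji}\ge1+\Delta_e$. By the definition of the UCBs, $e$ has at most $1+4\alpha(\ln T)/\Delta_e^2$ loose plays in $T$ trials.

Call an edge $\{i,j\}$ *resolved*, in the direction $j\to i$, if $U_{ij}\le\frac12$. On a good trial, resolved directions are correct, since $\mathbf P$ has no ties.

PROOF OF (a). Announce the resolved directions whenever they imply that $i_t$ wins, and abstain otherwise. By the two facts, it suffices to show that there is no abstention on a good trial whose play is not loose.

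Let $\mathcal T'$ be any tournament that agrees with the resolved directions. There is $\mathbf P'\in\mathcal P_K$ with $\mathbf P'\le\mathbf U$ and $\mathcal T_{\mathbf P'}=\mathcal T'$: keep $\mathbf P$ on resolved edges, and use values close to $\frac12$ elsewhere.

If the play is $(i,i)$, safety applied to $\mathbf P'$ gives $i\in\mathsf S(\mathcal T')$. Otherwise the play is $(i,j)$ with $U_{ij}+U_{ji}<1+\Delta_{ij}$. One of these UCBs is at least $\frac12+\Delta_{ij}$, so the edge is resolved. It therefore has the same margin in $\mathbf P'$, and safety again gives $i\in\mathsf S(\mathcal T')$. □

PROOF OF (b). Draw independent multipliers $\xi_C$, uniform on $[1,1.1]$, once for each $C\subseteq E$. Given $\mathbf U$, proceed as follows.

1. If some edge has $U_{ij}=U_{ji}$ or $U_{ij}+U_{ji}>1+2K$, return it.
2. Otherwise let $\hat P_{ij}=(1+U_{ij}-U_{ji})/2$, truncated to $[0,1]$. Choose a winner $a$ of $\hat{\mathbf P}$ and a certificate $C$ for it that minimize $\xi_C\,\hat c(C)$, where $\hat c$ denotes the costs under $\hat{\mathbf P}$. Return an unresolved edge of $C$ if there is one, and $(a,a)$ if not.

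Suppose $\mathbf P\le\mathbf U$. Then every edge returned is loose. If $(a,a)$ is returned, then $\mathcal T_{\mathbf P}$ and $\mathcal T_{\hat{\mathbf P}}$ agree on $C$, so $a\in\mathsf S(\mathbf P)$. Thus the procedure is safe.

Within UCB-TS, $\hat{\mathbf P}$ is the empirical matrix. Almost surely, rule 1 plays each edge at most $\alpha(\ln T)/K^2+O(1)$ times. Whenever rule 2 is used after $t$ trials, every edge has at least $\alpha(\ln t)/K^2$ samples. So the estimates used by rule 2 converge to $\mathbf P$.

If $L_1>0$, the minimizer $C$ of $\xi_Cc(C)$ is almost surely unique. It is then eventually always chosen, and $c(C)\le1.1L_1$. If $L_1=0$, eventually only certificates of zero cost are chosen. An unresolved edge has at most $(1+o(1))\alpha(\ln t)/\Delta_e^2$ samples. Hence, almost surely,
$$\limsup_T\frac{\mathcal R_T}{\ln T}\le1.1\,(4\ln2)\,\alpha L_1+\frac{\alpha}{K^2}\sum_er(e).$$

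For each non-winner $i$, the edges into $i$ refute every winner, by Condorcet-consistency. These sets of edges are disjoint, and $d_e\le\ln2$. So $L_1\ge\sum_ir(i)/(2\ln2)$, which gives $\sum_er(e)\le(K-1)(\ln2)L_1$. The displayed bound is therefore at most $4\alpha L_1$.

On good trials, only loose plays incur regret. The two facts thus bound $\mathcal R_T/\ln T$ by an integrable variable, and the reverse Fatou lemma finishes the proof. □

## C Proofs of Theorems 6, 7, and 8

PROOF OF THEOREM 6. We use the optimum arborescence theorem [19]. For nonnegative costs on a digraph, the cheapest spanning arborescence directed away from $a$ costs exactly the minimum of $c\cdot w$ over those $w\ge0$ that put weight at least $1$ on the edges entering each nonempty set $X\not\ni a$.

Reversing the edges entering such an $X$ makes $X$ unreachable from $a$. So every $|E|$-cover for $a$ satisfies these constraints. A spanning arborescence rooted at $a$ is a certificate. Hence $L_1\le L_\infty$, and all the $L_k$ coincide. □

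The lower bounds for UC and BA use the following construction. Take a transitive tournament with top arm $a$, and label each edge *firm*, *soft* or *faint*. Give these edges margins $\frac14$, $K^{-2}$ and $K^{-6}$ respectively. Call a set $X$ of soft edges *fatal* if $X\cup Z$ refutes $a$ for some set $Z$ of faint edges.

**Lemma 14.** *Let $\mathsf S$ be UC or BA, and suppose that*

*(i) either all soft edges contain $a$, or each joins two arms whose edges to $a$ are firm;*

*(ii) there are $N\ge4$ soft edges, and every fatal set contains at least $N/4$ of them;*

*(iii) every set of soft edges that meets all fatal sets has at least $h$ elements.*

*Then $L_\infty>0$ and $L_1/L_\infty\ge h/10$.*

PROOF. Here $r(i)=\Delta_{ai}$ for $i\ne a$, so all edges have positive cost and $L_\infty>0$. The bounds $2\Delta_e^2\le d_e\le3\Delta_e^2$ give the following estimates.

- Each firm edge costs at most $2$, so together they cost at most $K^2$.
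- By (i), the soft edges share a regret of $K^{-2}/2$ or $\frac14$. So they share a cost $\sigma\in[K^2/6,\,K^4/8]$.
- Each faint edge has regret at least $K^{-6}/2$. So it costs at least $K^6/6\ge K^2\sigma$.

Put weight $1$ on firm edges, $4/N$ on soft edges and $0$ on faint edges. A refutation contains a firm edge or a fatal set, so this is an $|E|$-cover. Hence $L_\infty\le K^2+4\sigma\le10\sigma$.

A certificate either contains a faint edge or meets every fatal set. Since $h\le N\le K^2$, it costs at least $h\sigma$ in both cases. □

Adding arms at the bottom of the order, with all their edges firm, does not change the fatal sets. It therefore suffices to give constructions with at most $K$ arms.

PROOF OF THEOREM 7. *Lower bound.* We adapt a standard set cover example [21]. Let $m=\lfloor\log_2K\rfloor-1$, and let $V$ and $Q$ be two copies of $\mathbb F_2^m\setminus\{0\}$. Order the arms as $a,b,V,Q$.

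The edges from $a$ to $V$ are soft. The edges from $\{a,b\}$ to $Q$ are faint, as are the edges from $v\in V$ to $q\in Q$ with $\langle v,q\rangle=0$. All other edges are firm.

Identify a set $X$ of soft edges with a subset of $V$, and put $V_q=\{v:\langle v,q\rangle=1\}$. Along firm edges, $a$ reaches $b$ and all of $V$ in at most two steps. It also reaches $q$ in two steps if $V_q\not\subseteq X$. If $V_q\subseteq X$, then reversing $X$ and all faint edges leaves no path of length at most two from $a$ to $q$.

So $X$ is fatal exactly when it contains some $V_q$. Each $V_q$ contains more than half of $V$. Any set of fewer than $m$ vectors is orthogonal to some $q\ne0$, and so misses $V_q$. Lemma 14 applies with $h=m$, and (1) gives the lower bound for all $k$.

*Upper bound.* We use filtering [20] and randomized rounding. Let $w$ be an optimal $|E|$-cover, for an arm $a$. A *route* to $j\ne a$ is a directed path of length one or two from $a$ to $j$. Routes to the same arm are edge-disjoint, and the second edge of a route belongs to no other route.

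Every refutation meets all routes to some $j$. Conversely, reversing one edge on each route to $j$ creates no new route to $j$, and so refutes $a$. Hence the minimum edge weights of the routes to $j$ sum to at least $1$. Choose numbers $0\le x_R\le\min_{e\in R}w_e$ that sum to exactly $1$ over the routes $R$ to each $j$.

Let $g(R)$ be the cost of the second edge of $R$, or $0$ if there is none. Put $g_j=\sum_{R\text{ to }j}x_Rg(R)$, so that $\sum_jg_j\le c\cdot w$. Call a route to $j$ *cheap* if $g(R)\le2g_j$. The cheap routes to $j$ have total $x$-weight at least $\frac12$.

Let $\lambda=16(k+\ln K)$. Place an independent Poisson$(\lambda w_e)$ number $Z_e$ of tokens on each edge $e$ leaving $a$. The number of tokens on the first edges of cheap routes to $j$ is Poisson with mean $\mu\ge8(k+\ln K)$. It is below $k$ with probability at most $\exp(-\mu/8)\le\exp(-1)/K$. Also, $\sum_ec_eZ_e\le2\lambda\,c\cdot w$ with probability at least $\frac12$. So there is an outcome in which this cost bound holds and every $j$ has $k$ tokens available.

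For each $j$, select $k$ such tokens. Give the second edge of each route to $j$ a weight of $1/k$ for every token selected for $j$ on that route. Give each edge $e$ leaving $a$ the weight $\min\{1,Z_e/k\}$, and all other edges weight $0$.

A refutation meets all the selected routes to some $j$. There are at most $k$ of these, and one edge from each gives total weight at least $1$. The new vector is therefore a $k$-cover. Its cost is at most
$$\frac{2\lambda}{k}\,c\cdot w+2\sum_jg_j\le\Big(34+\frac{32\ln K}{k}\Big)L_\infty.\qquad\square$$

PROOF OF THEOREM 8. A refutation makes some $j$ outscore $a$, and only edges at $a$ or $j$ matter for this. So minimal refutations have at most $2K$ edges, and (1) gives the upper bound.

For the lower bound, let all margins be $\frac14$. Let $a$ lose to exactly $m=\lfloor K/4\rfloor$ arms. Let the other arms form a nearly regular tournament in which each loses at least $(K-3)/2$ times. Then $a$ leads every other arm by at least $K/4-3/2$ wins, so every edge has cost $\Theta(1)$.

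Every refutation has $\Omega(K)$ edges. A uniform weight of order $1/K$ therefore gives $L_\infty=O(K)$. On the other hand, a certificate must contain $m$ edges into each $j\ne a$ (compare [10]), since otherwise reversing the remaining edges into $j$ makes $j$ outscore $a$. So $L_1=\Omega(K^2)$, and (1) completes the proof. □

## D Proofs of Theorem 9 and Proposition 11

**The formula.** Let $n=2m-1$. For $z,x,y\in\{0,1\}^n$, define $f(z,x,y)=1$ if and only if
$$\sum_iz_i<m,\qquad\text{or}\qquad\Big(z_i=x_i=1\text{ for some }i,\ \text{ and }\ \sum_jy_j<m\Big).$$
A balanced tree of binary adders sums $n$ bits with $O(\sum_{h\ge1}hn/2^h)=O(n)$ gates of fan-in two. So $f$ has a circuit of size $O(n)$.

Introduce a variable for each gate, a constant number of clauses enforcing its value, and a clause requiring output $1$. This gives a CNF formula $\Phi$ with $O(n)$ variables and clauses. An assignment to $(z,x,y)$ extends to a satisfying assignment of $\Phi$ exactly when $f(z,x,y)=1$. Call the variables other than $z_1,\dots,z_n$ *ordinary*.

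**The arms.** From best to worst, the arms are:

1. the arm $a$;
2. consecutive *switches* $(u_i,z_i,v_i,\bar z_i)$, each in this order, for $i=1,\dots,n$;
3. the positive literal $p$ of each ordinary variable;
4. a separator $s$;
5. the negative literal $\bar p$ of each ordinary variable;
6. one *clause arm* for each of the following sets: the clauses of $\Phi$, the pairs $\{p,\bar p\}$ for all variables, and the singletons $\{s\}$, $\{u_i\}$ and $\{v_i\}$.

Unspecified orders are arbitrary. There are $O(n)$ arms.

**The edges.** The $n^2$ edges $\{x_i,\bar y_j\}$ are soft. The following edges are faint:

- the edges between $a$ and the clause arms;
- the edge between a clause arm and each arm of levels 2–5 that is not in its set;
- $\{p,\bar p\}$ for each ordinary variable $p$;
- $\{u_i,v_i\}$ and $\{u_i,\bar z_i\}$ for each $i$.

All other edges are firm. Identify a set $X$ of soft edges with a subset of $[n]\times[n]$. Call row $i$ *heavy* if it contains at least $m$ elements of $X$.

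**Lemma 15.** *$X$ is fatal if and only if it has at least $m$ heavy rows.*

PROOF. First suppose the set $I$ of heavy rows has $|I|\ge m$. Reverse $X$ and all faint edges except the edges $\{u_i,v_i\}$ with $i\in I$. Every clause arm now beats $a$. Among the arms beaten by $a$, a clause arm loses only to the members of its set.

Suppose $Y$ is a witness for $a$. Then $Y$ meets the set of every clause arm. In particular, it contains $s$, every $u_i$ and $v_i$, and a literal of every variable. Since $Y$ is acyclic:

- for ordinary $p$, the cycle $p\to s\to\bar p\to p$ prevents both literals from lying in $Y$;
- for $i\in I$, the cycle $u_i\to v_i\to\bar z_i\to u_i$ excludes $\bar z_i$;
- for $i\notin I$, the cycle $u_i\to z_i\to v_i\to u_i$ excludes $z_i$.

So $Y$ encodes a satisfying assignment of $\Phi$ in which $z$ is the indicator of $I$. Since $|I|\ge m$ and $f=1$, we have $x_i\in Y$ for some $i\in I$, and $\bar y_j\in Y$ for at least $m$ columns $j$. Row $i$ is heavy and $2m>n$, so one of these columns has $(i,j)\in X$. Then $x_i\to s\to\bar y_j\to x_i$ is a cycle in $Y$, a contradiction. Thus $X$ is fatal.

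Now suppose $X$ has fewer than $m$ heavy rows. Reverse $X$ and an arbitrary set of faint edges. Set $z_i=1$ if $u_i\to v_i$ in the resulting tournament, and $z_i=0$ otherwise. Choose $x$ and $y$ as follows.

- If $\sum_iz_i<m$, take $x=y=0$.
- Otherwise some row $i$ with $z_i=1$ is not heavy. Let $x$ be the indicator of this $i$, and put $y_j=1$ exactly when $(i,j)\in X$.

In both cases $f=1$. Extend this to a satisfying assignment of $\Phi$. Let $Y$ consist of its true literals, the separator, and all the $u_i$ and $v_i$.

The arm $a$ beats all of $Y$ along firm edges. Only clause arms can beat $a$, and each loses to a member of $Y$ along a firm edge. It remains to check that $Y$ is acyclic.

The set $Y$ contains no complementary literals. By the choice of $x$ and $y$, it contains no edge of $X$. So every reversed edge inside $Y$ lies within a switch. Switches are intervals of the original order, so any cycle in $Y$ lies within one switch. If $z_i=1$, switch $i$ contributes $\{u_i,z_i,v_i\}$, in which $u_i$ beats both other arms. If $z_i=0$, it contributes $\{u_i,v_i,\bar z_i\}$, in which $v_i$ beats both other arms. Hence $Y$ is a witness, and $X$ is not fatal. □

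PROOF OF THEOREM 9. Take the largest odd $n$ for which the construction has at most $K$ arms, so that $m=\Omega(K)$. Condition (i) of Lemma 14 holds by construction. By Lemma 15, every fatal set has at least $m^2\ge n^2/4$ edges, which is condition (ii).

Let $C$ be a set of soft edges meeting all fatal sets. Its complement is not fatal, so at least $m$ rows of the complement are not heavy. Each of these rows contains at least $m$ elements of $C$. Thus condition (iii) holds with $h=m^2$.

Lemma 14 gives $L_1/L_\infty\ge m^2/10=\Omega(K^2)$. Both bounds of the theorem now follow from (1). □

PROOF OF PROPOSITION 11. Let $Y$ be maximal among the acyclic subsets of $\mathrm{BA}(\mathbf P)$. No arm beats all of $Y$. Otherwise, extending $Y$ and that arm to a maximal acyclic subtournament would give a Banks winner that beats all of $Y$, contradicting maximality.

Take the edges inside $Y$, and one edge directed from $Y$ to each other arm. These certify that the top of $Y$ is in BA, and hence in UC. Members of $Y$ have zero regret, so $L_1\le\sum_ir(i)/(2\min_ed_e)$.

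Every $|E|$-cover puts weight at least $1$ on the edges into each non-winner. So $L_\infty\ge\sum_ir(i)/(2\max_ed_e)$. □

## E Proofs of Theorem 12 and Corollary 13

PROOF OF THEOREM 12. Put
$$D=\lfloor\sqrt K/20\rfloor,\qquad T_0=\lfloor KD/8\rfloor,\qquad\tau=\lceil\ln^2K\rceil.$$

*A reference tournament.* Fix a tournament $\mathcal H$ such that every linear order on any $s\ge\tau/2$ arms disagrees with $\mathcal H$ on at least $\frac14\binom s2$ pairs. It exists for large $K$: by Hoeffding's inequality, a uniformly random tournament fails with probability at most $\sum_{s\ge\tau/2}K^s\exp(-\binom s2/8)=o(1)$.

*The adversary.* Call an arm *fresh* while it has met fewer than $D$ other arms. Run the algorithm for $T_0$ trials, and answer as follows.

- If two distinct arms meet for the first time and exactly one is fresh, the fresh arm wins.
- At any other first meeting, follow $\mathcal H$.
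- At repeated meetings, repeat the earlier answer.

A comparison of an arm with itself carries no preference information. We adopt the convention that a deterministic algorithm ignores its outcome, as UCB-TS does; otherwise that outcome would be a free random bit.

Let $W$ be the set of arms still fresh at the end. Then $|W|\ge K-2T_0/D\ge3K/4$. Let $B(v)$ be the set of arms that $v$ beat at first meetings that it entered while fresh, and put $B^2(v)=\bigcup_{u\in B(v)}B(u)$. Then $|B(v)|\le D$ and $|B^2(v)|\le D^2\le|W|/300$. The rules imply:

$(\ast)$ *If an answered edge $v\to u$ disagrees with $\mathcal H$, or has $u\in W$, then $u\in B(v)$.*

*Completing the tournament.* We claim that some $Z\subseteq W$ of size $\tau$ satisfies:

1. $|Z\cap B(v)|\le2$ for every arm $v$;
2. $|Z\cap B^2(v)|<\tau/20$ for every arm $v$;
3. at most half of the $2T_0$ arm selections lie in $A=Z\cup\{v:B(v)\cap Z\ne\emptyset\}$.

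Draw $\tau$ arms independently and uniformly from $W$. They are distinct with probability $1-o(1)$. Property 1 fails with probability at most $K(\tau D/|W|)^3=o(1)$. By Hoeffding's inequality, property 2 fails with probability at most $K\exp(-2\tau(\frac1{20}-\frac1{300})^2)=o(1)$. Each arm lies in $A$ with probability at most $\tau(D+1)/|W|=o(1)$, so property 3 fails with probability $o(1)$ by Markov's inequality. This proves the claim.

Direct every unanswered edge between $Z$ and its complement away from $Z$. Direct all other unanswered edges as in $\mathcal H$. Let $\mathbf P$ be the noiseless matrix of the resulting tournament. The algorithm is deterministic, so its first $T_0$ trials on $\mathbf P$ are those above.

*No arm outside $A$ is a Banks winner.* Let $v\notin A$. By $(\ast)$ and the completion, every member of $Z$ beats $v$. Suppose $Y$ is a witness for $v$. Then $Y\cap Z=\emptyset$, and each $z\in Z$ is beaten by some $y(z)\in Y$. That edge must have been answered, so $z\in B(y(z))$ by $(\ast)$.

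Let $Y'=\{y(z):z\in Z\}$ and $s=|Y'|$. Property 1 gives $s\ge\tau/2$. Since $Y'$ is acyclic, at least $s(s-1)/8$ of its edges disagree with $\mathcal H$. All these edges were answered, because $Y'$ avoids $Z$. By $(\ast)$ and averaging, some $u\in Y'$ has $|B(u)\cap Y'|\ge(s-1)/8$.

Distinct members of $Y'$ have disjoint nonempty preimages under the map $y$. Hence, for large $K$,
$$|Z\cap B^2(u)|\ge(s-1)/8\ge\tau/20,$$
which contradicts property 2.

Every non-winner has individual regret $\frac12$ in a noiseless matrix. Property 3 now gives $\mathcal R_{T_0}\ge T_0/4\ge K^{3/2}/700$ for large $K$. Since $T_0\le K^{3/2}/160$, the lower bound follows.

*Upper bound.* Following [13], keep a set $R$ of remaining arms, initially $[K]$. In each round, compare all pairs among $\min\{|R|,\lceil\sqrt K\rceil\}$ arms of $R$, and take as pivot an arm with the most wins among them. Compare the pivot with all of $R$, and keep only the arms that beat it.

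A round takes $O(K)$ comparisons and removes at least half of the sampled arms. So $R$ is empty after $O(\sqrt K)$ rounds. Each pivot beats all earlier pivots, and every other arm loses to some pivot. The earlier pivots are therefore a witness for the last one. Playing the last pivot against itself from then on gives total regret $O(K^{3/2})$. □

PROOF OF COROLLARY 13. The upper bound was just shown. Conversely, suppose a deterministic algorithm always finds a Banks winner with at most $q$ queries. Running it, and then playing its output against itself, gives regret at most $q/2$ on every noiseless matrix. By Theorem 12, $q\ge K^{3/2}/350$ for large $K$. □
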